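\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Rm}{\mathbb{R}}
\newcommand{\Qm}{\mathbb{Q}}
\newcommand{\Nm}{\mathbb{N}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\conv}{conv}

\title{\LARGE\bf Iterated Dominance in Low-Rank Polynomial Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the outcome of iterated elimination of strictly dominated strategies in a polynomial game depends on the rank of the game, in the sense of Stein, Ozdaglar, and Parrilo. Strategy sets are compact intervals and all data are rational. If at most one player has rank greater than one, the surviving strategies form finite unions of intervals which can be computed exactly. If there are two players, each of rank two, and the degree is unrestricted, then it is undecidable whether a given strategy survives. These results determine all the two-player rank bounds under which the problem is decidable. We also characterize the sets which can survive within a subinterval of a player's strategies: they are exactly the effectively closed sets. Each of them occurs in a two-player game in which one player has rank two, and also in a two-player zero-sum game. In both of these classes dominance solvability is undecidable.
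\end{abstract}

\section{Introduction}

A polynomial game has infinitely many strategies, but its Nash equilibria can be described in finite terms. Dresher, Karlin, and Shapley showed that zero-sum polynomial games have finitely supported optimal strategies \cite{dks}, and Parrilo showed how to find them by semidefinite programming \cite{parrilo}. Stein, Ozdaglar, and Parrilo \cite{sop} then attached to every continuous game a \emph{rank} $\rho=(\rho_1,\ldots,\rho_n)$, where $\rho_i$ counts the moments of player $i$'s strategy which matter to the other players. They proved that a game of finite rank has an equilibrium in which player $i$ uses at most $\rho_i+1$ pure strategies. Their paper ends by naming iterated elimination of strictly dominated strategies as a solution concept to which the theory might be extended.

Here we ask for which ranks such an extension is possible. There are grounds for optimism. Every round of elimination can be carried out exactly, and the surviving strategies of player $i$ affect the next round only through a convex set of dimension at most $\rho_i$. When the ranks are two, the whole process is a monotone iteration on convex subsets of the plane.

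Our main result locates the threshold for games with rational data. If all players but one have rank at most one, then the surviving sets are semialgebraic and can be computed. For two-player games of rank $(2,2)$ and unrestricted degree, no algorithm can decide whether a given strategy survives. These games have equilibria in which each player mixes among at most three strategies, and such an equilibrium can be computed exactly. Thus the smallest rank at which the convex sets need not be intervals already separates the two solution concepts.

Our second result describes how complicated the surviving sets can be. A subset of $[0,1]$ is the surviving part of $[0,1]$ in some polynomial game with rational data if and only if it is effectively closed. Two players suffice, and we may require either that one of them have rank two or that the game be zero-sum. The same construction shows that dominance solvability is undecidable in both classes. In particular it is undecidable for the games whose equilibria are computed in \cite{parrilo}.

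Several lines of earlier work bear on these results. The relation between dominance and rationalizability goes back to Bernheim \cite{bernheim} and Pearce \cite{pearce}. For infinite games, Dufwenberg and Stegeman \cite{ds} and Apt \cite{apt} study how the outcome depends on the elimination procedure. Arieli \cite{arieli} shows that transfinitely many rounds may be needed on noncompact strategy spaces. Those difficulties do not arise for the compact continuous games treated here.

The computational literature has concentrated on finite games, where iterated strict dominance takes polynomial time; see Knuth, Papadimitriou, and Tsitsiklis \cite{kpt} and Conitzer and Sandholm \cite{cs}. The work closest to ours is that of Pauly \cite{pauly}, who encodes graphs and monotone circuits in finite games and proves P-completeness for strict dominance by pure strategies, even in the zero-sum case. We use a device which appears there: a safe strategy dominates any strategy whose partners have all been removed. Our task is to fit an infinite circuit into a single polynomial curve in the plane.

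Finally, we draw on the simulation of machines by one-dimensional maps. The coding of counters by prime powers is due to Minsky \cite{minsky}, and its expression through multipliers which depend on a residue class is due to Conway \cite{conway}. Kurganskyy, Potapov, and Sancho-Caparrini \cite{kps} obtain undecidability for piecewise defined maps of one real variable. Such simulations use exact arithmetic on each piece. A polynomial curve can in general follow several prescribed arcs only approximately, so our rank two simulation has to tolerate errors.

Section \ref{sec:basic} fixes the definitions. Section \ref{sec:rank} establishes the rank threshold, and Section \ref{sec:char}, which does not depend on it, characterizes the surviving sets. Section \ref{sec:concl} lists some questions which remain open.

\section{Basic Theory of Iterated Dominance}
\label{sec:basic}

We write $\Nm=\{1,2,\ldots\}$ and $U(c,\ell)=(c-\ell,c+\ell)$. Pure strategies are identified with point masses. We use the Tarski--Seidenberg theorem in its effective form: a set defined by a first-order formula over the reals with rational coefficients is semialgebraic, and a quantifier-free description of it can be computed \cite{bpr}.

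\begin{definition}
A \textbf{polynomial game} has a nondegenerate compact interval $C_i$ of pure strategies and a polynomial payoff $u_i$ on $C=\prod_j C_j$ for each player $i=1,\ldots,n$. It is \textbf{rational} if all coefficients and endpoints are rational. The \textbf{rank} $\rho_i$ of player $i$ is the least $r$ for which there are continuous functions satisfying
\begin{equation}
\label{eq:rank}
u_j(s)=h_{i,j}^0(s_{-i})+\sum_{k=1}^{r}g_i^k(s_i)\,h_{i,j}^k(s_{-i})\qquad\text{for all }j\neq i .
\end{equation}
\end{definition}

This is one of the equivalent descriptions of the rank in \cite{sop}. As shown there, it can be found by linear algebra. Expand the $u_j$, $j\ne i$, in monomials of $s_{-i}$. Then $\rho_i$ is the dimension of the span of the coefficients modulo constants, and a basis of this span can serve as the $g_i^k$.

\begin{definition}
Let $A=(A_1,\ldots,A_n)$ be a tuple of nonempty compact sets $A_i\subseteq C_i$. A strategy $s_i\in C_i$ is \textbf{strictly dominated} on $A$ if some mixed strategy $\tau_i$ on $C_i$ has $u_i(\tau_i,s_{-i})>u_i(s_i,s_{-i})$ for all $s_{-i}\in A_{-i}=\prod_{j\neq i}A_j$. Let $B_i(A)$ be the set of strategies in $C_i$ which are not strictly dominated on $A$. Starting from $A_i^0=C_i$, put
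\[
A^{k+1}=B(A^k),\qquad R_i=\bigcap_k A_i^k .
\]
The elements of $R_i$ are said to \textbf{survive}. The game is \textbf{dominance solvable} if every $R_i$ is a single point.
\end{definition}

Since $B_i(A)$ does not depend on $A_i$, in two-player games we write $B_1(A_2)$ and $B_2(A_1)$. A \textbf{belief} of player $i$ is a probability measure on $A_{-i}$. The following facts are standard.

\begin{proposition}
\label{prop:basic}
\mbox{}
\begin{itemize}
\item[(a)] $B_i(A)$ is the set of best responses in $C_i$ to beliefs on $A_{-i}$. It is nonempty, compact, and monotone in $A$.
\item[(b)] $B(R)=R$, and $A\subseteq B(A)$ implies $A\subseteq R$.
\item[(c)] In (a) it suffices to use beliefs whose number of atoms is bounded in terms of $n$ and the degrees.
\end{itemize}
\end{proposition}

\begin{proof}
For (a), apply the minimax theorem to the function $(t_i,s_{-i})\mapsto u_i(t_i,s_{-i})-u_i(s_i,s_{-i})$ on $C_i\times A_{-i}$, and use weak* compactness of the set of beliefs. If $s_i\in R_i$, then $s_i$ is a best response to a belief on $A^k_{-i}$ for every $k$. A weak* limit point of these beliefs is carried by $R_{-i}$, so $R\subseteq B(R)$. The rest of (b) follows from monotonicity. A belief matters only through finitely many moments, so Carath\'eodory's theorem gives (c).
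\end{proof}

All best responses to beliefs on $A^k_{-i}$ lie in $A^k_i$. Hence the same sets $A^k$ result if dominating mixtures may use only strategies which have not yet been removed.

\begin{example}
\label{ex:cantor}
Let $C_1=C_2=[0,1]$, let $g(x)=5x(1-x)$, and define
\[
u_1(x,y)=-x\,(y-g(x))^2,\qquad u_2(x,y)=-y\,(y-x)^2 .
\]
The rank is $(2,2)$. Each player can secure the maximal payoff of zero by playing $0$, and any other strategy earns zero against at most one belief. Thus $B_1(A)=\{0\}\cup g^{-1}(A)$ and $B_2(A)=\{0\}\cup A$. It follows that $R_1=R_2$ consists of the points whose orbit under $g$ stays in $[0,1]$. This is the familiar Cantor set of the logistic map.
\end{example}

\section{The Rank Threshold}
\label{sec:rank}

This section proves the following two theorems.

\begin{theorem}
\label{thm:one}
Suppose that at most one player in a polynomial game has rank greater than one. Then each $R_i$ is a finite union of points and closed intervals. If the game is rational, the endpoints are algebraic numbers and can be computed from the game.
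\end{theorem}

\begin{theorem}
\label{thm:two}
From a two-counter machine one can compute a rational two-player polynomial game with $\rho_1,\rho_2\leq2$ and a nondegenerate interval $I\subset C_2$ with rational endpoints, with the following property. If the machine halts when started with empty counters, then no strategy in $I$ survives. Otherwise every strategy in $I$ survives.
\end{theorem}

Since this halting problem is undecidable \cite{minsky}, we obtain a complete answer for two players.

\begin{corollary}
Fix $r_1$ and $r_2$, and consider rational two-player polynomial games of arbitrary degree with $\rho_1\le r_1$ and $\rho_2\le r_2$. Survival of a given rational strategy is decidable for this class if and only if $\min(r_1,r_2)\leq1$.
\end{corollary}

\subsection{Games of rank one}

A player of rank one presents only an interval of moments to the others. The fixed point $R$ can therefore be found by quantifying over finitely many endpoints.

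\begin{proof}[Proof of Theorem \ref{thm:one}]
Suppose $\rho_i\le1$ for $i<n$. For each such $i$ choose a polynomial $g_i$ for which \eqref{eq:rank} holds with $r=1$. The payoffs of the other players are affine in $g_i(s_i)$. Hence $B(A)$ does not change when $A_i$ is enlarged to
\[
\tilde A_i=\{s_i\in C_i: g_i(s_i)\in\conv g_i(A_i)\}.
\]

Given nonempty compact intervals $I_i\subseteq g_i(C_i)$ for $i<n$, let $A_i(I)=C_i\cap g_i^{-1}(I_i)$. Let $A_n(I)$ be the result of applying $B_n$ to these $n-1$ sets. Call $I$ admissible if
\[
I_i\subseteq\conv g_i\big(B_i(A(I))\big)\qquad\text{for all }i<n .
\]
If $I$ is admissible and $D=B(A(I))$, then $D_n=A_n(I)$ and $\tilde D_i\supseteq A_i(I)$ for $i<n$. So $B(D)\supseteq B(A(I))=D$, which gives $D\subseteq R$. On the other hand, the intervals $I_i=\conv g_i(R_i)$ satisfy $B(A(I))=R$ and are admissible. Therefore
\[
R_i=\bigcup_{I\text{ admissible}}B_i(A(I)).
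\]
By Proposition \ref{prop:basic}(c) this is a first-order definition of the compact set $R_i$, and the Tarski--Seidenberg theorem applies.
\end{proof}

\subsection{A family of games of rank two}

Let $f$, $g$, and $e$ be polynomials. We consider games on $C_1=[0,L]$ and $C_2=[0,z]$ with payoffs
\begin{equation}
\label{eq:game}
\begin{split}
u_1(x,y)&=-x\,(y-g(x))^2,\\
u_2(x,y)&=-(z-y)\,q_x(y),\qquad\text{where } q_x(y)=(y-f(x))^2+e(x).
\end{split}
\end{equation}
We assume that $\frac12<f\le z-1$ and $e\geq-\frac14$ on $C_1$. The payoff $u_1$ is affine in $(y,y^2)$ and the payoff $u_2$ is affine in $(f,f^2+e)$, so both ranks are at most two. As in Example \ref{ex:cantor},
\[
B_1(A)=\{0\}\cup\{x\in C_1:g(x)\in A\}.
\]
Put $F(A)=B_2(B_1(A))$. Then $R_2=\bigcap_kF^k(C_2)$ and $F(R_2)=R_2$.

For a belief $\sigma$ of player $2$, write
\begin{equation}
\label{eq:mean}
\int q_x(y)\,d\sigma(x)=(y-\mu)^2-d,\qquad\text{so that}\qquad \mu=\int f\,d\sigma,\quad d\leq-\int e\,d\sigma\le\tfrac14 .
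\end{equation}

\begin{lemma}
\label{lem:br}
\mbox{}
\begin{itemize}
\item[(a)] If $d<0$, the only best response is $z$. If $d\geq0$, there is exactly one best response $\beta\ne z$. It depends continuously on $(\mu,d)$ and satisfies $|\beta-\mu|\leq d$.
\item[(b)] If $\gamma<z$ and $q_x(\gamma)>0$ for all $x\in B_1(A)$, then $\gamma\notin F(A)$.
\item[(c)] If $0<\kappa\leq\frac14$ and $q_x(\gamma)\geq\kappa^2$ for all $x\in B_1(A)$, then $F(A)\setminus\{z\}$ misses $U(\gamma,\kappa)$.
\end{itemize}
\end{lemma}

\begin{proof}
The expected payoff is $(z-y)(d-(y-\mu)^2)$. If $d<0$ it is negative except at $z$. If $d\geq0$, then for $y<z$ it is nonnegative exactly on $[\mu-\sqrt d,\mu+\sqrt d]\subset(0,z)$, where it is maximized at
\[
\beta=\mu-\frac{d}{z-\mu+\sqrt{(z-\mu)^2+3d}} .
\]
This proves (a). In (b), $z$ strictly dominates $\gamma$. In (c), any belief on $B_1(A)$ with $d\geq0$ satisfies $(\gamma-\mu)^2\geq\kappa^2+d\geq(\kappa+d)^2$, so $|\gamma-\beta|\geq\kappa$.
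\end{proof}

The sign of $e$ determines the role of a strategy $x$. If $e(x)$ is slightly negative, then $x$ alone sustains a response near $f(x)$. If $e(x)$ is slightly positive, it can do so only when mixed with a nearby strategy at which $e$ is negative. This gives a limited way of making one strategy depend on the survival of two others.

\subsection{Networks}

We now turn this observation into four rules which can be used without further reference to the payoffs.

\begin{definition}
A \textbf{network} has nodes $1,\ldots,N$ and finitely many wires. A \textbf{wire} has a source node, a target node, a domain $J=[a,a']$ or $J=[a,\infty)$ with $0\le a<a'$, and a strictly increasing affine map $\psi$ with $\psi(a)\geq0$. Each wire is \textbf{plain}, \textbf{inner}, or \textbf{outer}, and an outer wire also has a \textbf{reach} $r\in(0,\frac14]$. All these data are rational.
\end{definition}

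Each node will be a copy of a half-line inside $C_2$. Given a large integer $T$, define
\[
v(t)=\frac1{t+T},\qquad \iota_j(t)=j+v(t),\qquad \eps_n=v(n)^2,\qquad A[j]=\{t\geq-1:\iota_j(t)\in A\}.
\]
Note that $\sum_{n\geq1}\eps_n\leq1/T$. Relative to a set $A$, a wire with source $k$ is \textbf{on} over an interval $I$ if $I\subseteq J$ and $\psi(I)\subseteq A[k]$. It is \textbf{off} over $I$ if $I\cap J=\emptyset$ or $\psi(I)\cap A[k]=\emptyset$.

\begin{lemma}
\label{lem:rules}
Given a network and a rational $\eps\in(0,\frac14)$, one can compute an integer $T\geq1/\eps$ and a rational game \eqref{eq:game} with $z=N+3$ which obeys the following rules. Let $A\subseteq C_2$ be nonempty and compact, let $j$ be a node, and let $n\in\Nm$, $|t-n|\leq\frac12$, and $\eps\le\ell\leq\frac14$. Consider only the wires with target $j$.
\begin{itemize}
\item[(S1)] If a plain wire is on over $[t-\eps_n,t+\eps_n]$, then $t\in F(A)[j]$.
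\item[(S2)] If an inner wire is on over $[t-\eps_n,t+\eps_n]$, and an outer wire is on over $[s-\eps_n,s+\eps_n]$ for some $s$ with $|s-t|\leq r-\eps$, then $t\in F(A)[j]$.
\item[(E1)] If there is no plain wire and every outer wire is off over $U(t,r+\eps)$, then $t\notin F(A)[j]$.
\item[(E2)] If every plain or inner wire is off over $U(n,\ell)$, and every outer wire is off over $U(n,\sqrt{r^2+\ell^2}+\eps)$, then $F(A)[j]$ misses $U(n,\ell-\eps_n)$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Construction.} Number the wires $b=1,\ldots,W$, and put $x_b=6b$ and $L=6W+6$. A point $x$ with $|x-x_b|\leq2$ \emph{belongs} to wire $b$. On the \emph{main part} $|x-x_b|\leq1$ we give $x$ the label
\[
p=a'-(a'-a)(x-x_b)^2\qquad\text{or}\qquad p=a-1+(x-x_b)^{-2},
\]
according as the domain is bounded or not. The label $\infty$ is allowed, with $v(\infty)=0$. If the wire has source $k$ and target $j$, define on its main part
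\[
g_0(x)=\iota_k(\psi(p)),\qquad f_0(x)=\iota_j(p),\qquad
e_0(x)=\begin{cases}-v(p)^8&\text{for a plain wire,}\\ \phantom{-}v(p)^8&\text{for an inner wire,}\\ -r^2v(p)^4&\text{for an outer wire.}\end{cases}
\]
For $1\leq|x-x_b|\leq2$, keep the label equal to $a$, keep $f_0$ and $g_0$ constant, and let $e_0$ increase linearly to $1$. On the rest of $[0,L]$ let $e_0=1$, and extend $f_0$ and $g_0$ linearly between wires and as constants at the two ends.

We choose rational polynomials $f,g,e$ which differ from $f_0,g_0,e_0$ by at most $v(p)^9$ at every point with label $p$, and by at most $\frac14$ at unlabelled points. To see that this is possible, let $\Pi=\prod_b(x-x_b)^{18}$. The permitted error is at least a positive multiple of $\Pi$. The function $f_0$ is continuous, and near each $x_b$ it is a rational function over $\Qm$ without a pole. Hermite interpolation therefore gives $H\in\Qm[x]$ such that $(f_0-H)/\Pi$ is continuous. Approximate this quotient uniformly by $\tilde H\in\Qm[x]$ and take $f=H+\Pi\tilde H$. The same argument applies to $g$ and $e$. The error bounds are decidable, so suitable polynomials can be found by search. For large $T$ they satisfy the assumptions made after \eqref{eq:game}.

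\emph{Estimates.} Write $v=v(n)$. The symbols $O(\cdot)$ and $o(1)$ refer to $T\to\infty$. They are uniform in $A,n,t,s,\ell$ and in the choice of polynomials, and their bounds can be computed from the network and $\eps$. So a sufficiently large $T$ can be computed before the polynomials are chosen. On $[n-2,n+2]$ we have $v(\cdot)=(1+o(1))v$ and $\iota_j'=-(1+o(1))v^2$. In particular a distance $\eps_n$ between labels corresponds to a distance $(1+o(1))v^4$ in $C_2$.

Let $|c-n|\leq\frac12$. Say that $x$ is \emph{near} $c$ if it belongs to a wire with target $j$ and its label satisfies $|p-c|\leq1$. We claim that
\begin{equation}
\label{eq:far}
q_x(\iota_j(c))\geq v^4/2\qquad\text{if $x$ is not near $c$.}
\end{equation}
If $x$ is unlabelled, then $e(x)\geq\frac34$. If its wire has another target, then $|f(x)-\iota_j(c)|\geq\frac12$ and $e(x)\geq-T^{-4}$. In the remaining case let $w=\max(v(p),v(c))$. Then $|p-c|>1$ gives $|f(x)-\iota_j(c)|\geq(1-o(1))w^2$, while $e(x)\geq-w^4/8$. This proves \eqref{eq:far}.

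Now let $x$ be near $c$. The derivative of $\iota_k\circ\psi$ near $p$ is of exact order $v^2$, so $g(x)=\iota_k(\psi(p'))$ for some $p'=p+O(v^7)$. This has two consequences.
\begin{itemize}
\item[(i)] If the wire is on over $[p-\eps_n/2,p+\eps_n/2]$, then $x\in B_1(A)$.
\item[(ii)] If the wire is off over $U(c',\ell')$ and $x\in B_1(A)$, then $|p-c'|\geq\ell'-O(v^7)$.
\end{itemize}
If the wire is outer, we also have
\begin{equation}
\label{eq:outer}
q_x(y)\geq v^4\big((p-c)^2-r^2+o(1)\big)\qquad\text{for }y=\iota_j(c)+o(v^2),
\end{equation}
with equality on the main part.

\emph{Proof of (S1).} Let $x$ run through an arc of the main part of the plain wire along which $p$ runs through $[t-\eps_n/2,t+\eps_n/2]$. By (i) the arc lies in $B_1(A)$. The belief $x$ has $0\le d=-e(x)=O(v^8)$, so its best response is $\beta=\iota_j(p)+O(v^8)$. At the two ends of the arc, $\iota_j(p)$ lies on opposite sides of $\iota_j(t)$, at distance $(\frac12+o(1))v^4$. By continuity $\beta=\iota_j(t)$ somewhere on the arc.

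\emph{Proof of (S2).} Take the corresponding arc of the inner wire, and a point $x'$ with label $s$ on the main part of the outer wire. All these points lie in $B_1(A)$. Consider the belief which puts weight $1-v^3$ on $x$ and weight $v^3$ on $x'$. By \eqref{eq:outer} we have $q_{x'}(f(x))\leq-\eps^2v^4/2$. Hence the quadratic \eqref{eq:mean} is at most $O(v^8)-\eps^2v^7/2<0$ at $f(x)$, and so $d>0$. Moreover \eqref{eq:mean} gives $d=O(v^7)$ and $\mu=\iota_j(p)+O(v^5)$. Thus $\beta=\iota_j(p)+O(v^5)$, and we conclude as before.

\emph{Proof of (E1).} We check that $q_x(\iota_j(t))>0$ for all $x\in B_1(A)$ and apply Lemma \ref{lem:br}(b). If $x$ is not near $t$, use \eqref{eq:far}. If it is near $t$ on an inner wire, then $e(x)>0$. If it is near $t$ on an outer wire, then (ii) and \eqref{eq:outer} give $q_x(\iota_j(t))\geq v^4(\eps^2-o(1))$.

\emph{Proof of (E2).} Write $\iota_j(U(n,\ell-\eps_n))=U(\gamma,\kappa)$. Then $\gamma=\iota_j(c)$ with $c=n+o(1)$, and $\kappa=(\ell+o(1))v^2$. We check that $q_x(\gamma)\geq\kappa^2$ for all $x\in B_1(A)$ and apply Lemma \ref{lem:br}(c). If $x$ is not near $c$, use \eqref{eq:far}. If it is near $c$ on an outer wire, then (ii) and \eqref{eq:outer} give $q_x(\gamma)\geq v^4(\ell^2+\eps^2-o(1))$. If it is near $c$ on a plain or inner wire, then (ii) gives $|f(x)-\gamma|\geq\kappa+v^4/2$. Since $e(x)\geq-2v^8$, we get $q_x(\gamma)\geq\kappa^2+\kappa v^4-2v^8\geq\kappa^2$.
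\end{proof}

\subsection{Simulation of a counter machine}

The network will record a configuration of the machine as a wide gap in the surviving set around an integer. Combining two such signals narrows the gap by a factor of ten. We compensate by multiplying the code of the configuration by a large prime at each step, which widens the gap again. A last node carries the news of halting back to a fixed position.

\begin{proof}[Proof of Theorem \ref{thm:two}]
\emph{The machine.} We may assume that there is a single halting state, different from the initial state. Assign distinct primes $\pi_q>3$ to the states, and code state $q$ with counters $a,b$ by $\pi_q2^a3^b$. Number the triples consisting of a nonhalting state and the outcomes of the two zero tests by $i=1,\ldots,m$. Let $D_i$ be the set of multiples of the corresponding $\pi_q$ whose divisibility by $2$ and by $3$ agrees with those outcomes. On $D_i$, a step of the machine is multiplication by a fixed positive rational which maps $D_i$ into $\Nm$. Let $\lambda_i$ be this rational times $\Lambda$, where $\Lambda$ is a new prime so large that $\lambda_i\geq10^m$ for all $i$. The sets $E_i=\lambda_iD_i\subseteq\Nm$ are periodic.

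Let $n_0$ and $h$ be the primes of the initial and halting states. Let $X$ be the smallest set such that
\begin{equation}
\label{eq:X}
n_0\in X,\qquad\text{and}\qquad n\in X\ \text{ whenever } n\in E_i \text{ and } n/\lambda_i\in X .
\end{equation}
Its elements are the numbers $\Lambda^k$ times the code of the configuration after $k$ steps. So the machine halts if and only if $X$ contains a multiple of $h$.

\emph{The network.} Put
\[
\eta_i=10^{-i-2},\qquad\eta=\eta_{m+1},\qquad\eps=\frac{\eta}{10(m+2)} .
\]
Unless otherwise stated, a wire has domain $[0,\infty)$ and $\psi$ is the identity. There are three kinds of nodes.
\begin{enumerate}
\item A node $O$ has a plain wire from itself with $\psi(t)=t+1$.
\item A \emph{pattern node} is specified by an eventually periodic set $E\subseteq\Nm$ and a number $a\in\{0,\eta_0\}$. Choose $M$ such that $n\in E\Leftrightarrow n-M\in E$ for $n>2M$. For each $n\in E$ with $n\leq2M$, the node has a plain wire from $O$ with domain $[n+a,n+4\eta_0]$. It also has a plain wire from itself with domain $[2M+\frac12,\infty)$ and $\psi(t)=t-M$. We use a pattern node $S_0$ with data $(\Nm\setminus\{n_0\},\eta_0)$, and pattern nodes $P_1,\ldots,P_m$ with data $(\Nm\setminus E_i,0)$.
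\item For $1\leq i\leq m+1$, a node $S_i$ has an outer wire of reach $9\eta_i$ from $S_{i-1}$. If $i\leq m$, it has an inner wire from $P_i$, and an inner wire from $S_m$ with $\psi_i(t)=t/\lambda_i+2\eta_m$. The node $S_{m+1}$ has one inner wire, from itself, with $\psi(t)=t+h$.
\end{enumerate}
Since $\lambda_i\geq10^m$, we have
\begin{equation}
\label{eq:gain}
\psi_i\big(U(n,4\eta_i)\big)\subseteq U\big(n/\lambda_i+2\eta_m,\ \tfrac12\eta_m\big)\qquad(1\le i\le m).
\end{equation}
Take the game given by Lemma \ref{lem:rules}, and let $I$ be the image of $[h+1.6\eta,h+2.4\eta]$ under $\iota_{S_{m+1}}$. Put $\alpha_n=\sum_{1\le k\leq n}\eps_k$ and $\omega_n=\sum_{k\geq n}\eps_k$. Both are at most $\eps$.

\emph{Suppose the machine does not halt.} Consider the following conditions on a set $A$:
\begin{itemize}
\item[(a)] $A[O]\supseteq[\frac12,\infty)$;
\item[(b)] $A[P]\supseteq[n+a+\alpha_n,\ n+4\eta_0-\alpha_n]$ for each pattern node $P$ with data $(E,a)$ and each $n\in E$;
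\item[(c)] $A[S_i]\supseteq[n+\eta_i+(2i+1)\eps,\ n+3\eta_i]$ for $0\leq i\leq m$ and $n\in\Nm\setminus X$;
\item[(d)] $A[S_{m+1}]\supseteq[n+\frac32\eta+\omega_n,\ n+\frac52\eta-\omega_n]$ for $n\in h\Nm$.
\end{itemize}
They hold for $A=C_2$. We show that they pass from $A$ to $F(A)$. They then hold for $R_2$, and (d) with $n=h$ gives $I\subseteq R_2$.

Conditions (a) and (b) for $F(A)$ follow from (S1), where for $n>2M$ we use $\alpha_n-\eps_n\geq\alpha_{n-M}$. Condition (c) for $i=0$ follows from (b).

Now let $t$ lie in one of the intervals in (c) with $i\geq1$, or in (d) with $i=m+1$. In either case $n\notin X$. Put $s=n+10\eta_i+2i\eps$. By (c) for $S_{i-1}$, the outer wire is on over $[s-\eps_n,s+\eps_n]$, and $0\leq s-t\leq9\eta_i-\eps$. To apply (S2), it remains to find an inner wire which is on over $[t-\eps_n,t+\eps_n]$. If $i\leq m$ and $n\notin E_i$, the wire from $P_i$ is on by (b). If $i\leq m$ and $n\in E_i$, then $n/\lambda_i\in\Nm\setminus X$ by \eqref{eq:X}, so the wire from $S_m$ is on by (c) and \eqref{eq:gain}. If $i=m+1$, the inner wire is on by (d), because $\omega_n-\eps_n\geq\omega_{n+h}$.

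\emph{Suppose the machine halts.} We apply the elimination rules with $A=F(A)=R_2$. Say that node $j$ has \emph{gap} $\ell$ at $n$ if $R_2[j]$ misses $U(n,\ell)$.

Consider a pattern node with data $(E,a)$, and suppose that $2\eps\le\ell\leq\frac14$ and that $U(n,\ell)$ misses $E+[a,4\eta_0]$. Then the node has gap $\ell-\alpha_n$ at $n$. For $n\leq2M$ this follows from (E2), since all the domains miss $U(n,\ell)$. For $n>2M$ it follows from (E2) and the same statement at $n-M$. In particular, $S_0$ has gap $\eta_0-\eps$ at every $n$ and gap $\frac15$ at $n_0$, and $P_i$ has gap $\frac15$ at every $n\in E_i$.

By (E1) and induction on $i$, the node $S_i$ has gap $\eta_i-(i+1)\eps$ at every $n$. Thus for $1\le i\le m+1$ the outer wire into $S_i$ is off over $U(n,10\eta_i-i\eps)$, which contains $U(n,\sqrt{97}\,\eta_i+\eps)$. Rules (E1) and (E2) now yield, respectively:
\begin{itemize}
\item[(G1)] If $S_{i-1}$ has gap $3\eta_{i-1}$ at $n$, then $S_i$ has gap $4\eta_i$ at $n$.
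\item[(G2)] If $\eps\leq\ell\leq4\eta_i$ and all inner wires into $S_i$ are off over $U(n,\ell)$, then $S_i$ has gap $\ell-\eps_n$ at $n$.
\end{itemize}

We claim that $S_m$ has gap $3\eta_m$ at every $n\in X$. For $n_0$ this follows by repeated use of (G1). Suppose that $n\in E_i$ and that the claim holds at $n/\lambda_i$. Both inner wires into $S_i$ are then off over $U(n,4\eta_i)$, one by the gap of $P_i$ and the other by \eqref{eq:gain}. By (G2), $S_i$ has gap $3\eta_i$ at $n$, and (G1) carries this on to $S_m$. The claim follows from \eqref{eq:X}.

Choose $n^*\in X\cap h\Nm$. By (G1), $S_{m+1}$ has gap $4\eta$ at $n^*$. Apply (G2) in turn at $n^*-h,\ n^*-2h,\ldots,h$. The total loss is at most $\sum_n\eps_n\leq\eps$, so $S_{m+1}$ has gap $3\eta$ at $h$. Hence $I\cap R_2=\emptyset$.
\end{proof}

\section{Characterization of the Surviving Sets}
\label{sec:char}

When we no longer bound both ranks, several algebraic relations can be imposed exactly, and we gain full control of the surviving set on an interval. A subset of $\Rm$ is \textbf{effectively closed} if its complement is the union of a computably enumerable family of open intervals with rational endpoints.

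\begin{theorem}
\label{thm:char}
Each of the following conditions on a set $K\subseteq[0,1]$ implies the others:
\begin{enumerate}
\item $K$ is effectively closed.
\item $K=R_1\cap[0,1]$ in some rational polynomial game.
\item $K=R_1\cap[0,1]$ in some rational two-player polynomial game with $\rho_1=2$.
\item $K=R_1\cap[0,1]$ in some rational two-player zero-sum polynomial game.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:solv}
Dominance solvability is undecidable for rational two-player polynomial games with $\rho_1=2$, and also for rational two-player zero-sum polynomial games.
\end{theorem}

For instance, let $K$ consist of $0$ and the numbers $1/k$ such that the $k$th Turing machine does not halt. Theorem \ref{thm:char} then gives one fixed zero-sum game in which survival of rational strategies is undecidable.

\subsection{From curves to games}

\begin{definition}
A polynomial $P\in\Qm[x,y]$ is a \textbf{scheme} if its real zero set $Z$ is compact and misses the lines $y=0$ and $y=x$. For $A\subseteq\Rm$, let $\Phi(A)$ be the set of $x$ for which there are $y_-<0<y_+$ in $A$ with $(x,y_-),(x,y_+)\in Z$. The \textbf{core} of $P$ is the largest set $A$ with $A\subseteq\Phi(A)$.
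\end{definition}

\begin{lemma}
\label{lem:scheme}
Given a scheme and a positive integer $L$ with $Z\subset(-L,L)^2$, one can compute a rational two-player polynomial game in which $R_1\cap[-L,L]$ is the core, and which is dominance solvable if and only if the core is empty. The game can be chosen to have $\rho_1=2$, or to be zero-sum.
\end{lemma}

\begin{proof}
Let $z=L+1$, $C_1=[-L,L+2]$, and $C_2=[-L,L]$, and put
\[
F_1=(x-z)^2P^2,\qquad F_2=y^2(y-x)^2,\qquad G=(x-z)\,y\,P^2 .
\]
Let $W_1,W_2$ be polynomials which are positive on $C$, and let $\theta>0$ be small in terms of $P$, $L$, and $W_1$. Consider the payoffs
\begin{equation}
\label{eq:scheme}
u_1=-F_1W_1+\theta GF_2,\qquad u_2=-F_2W_2 .
\end{equation}
As in Example \ref{ex:cantor}, $B_2(A)=\{0\}\cup(A\cap C_2)$. We claim that $B_1(A)\cap C_2=\Phi(A)$.

We have $u_1(z,y)=0$. For $x\in C_2$ and small $\theta$, we have $u_1(x,y)\leq0$, with equality exactly on $Z$. Suppose $x\in C_2$ is a best response to $\sigma$. Then $\sigma$ is carried by $\{y:(x,y)\in Z\}$, and $z$ is also a best response. The first-order condition at $z$ reads
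\begin{equation}
\label{eq:foc}
\int y^3(y-z)^2P(z,y)^2\,d\sigma(y)=0 .
\end{equation}
The integrand has the sign of $y$, and $\sigma$ has no mass at $0$. So $\sigma$ charges both signs, and $x\in\Phi(A)$.

Conversely, given $x\in\Phi(A)$, choose $\sigma$ on $\{y_-,y_+\}$ satisfying \eqref{eq:foc}. Then $x$ earns zero, and no point of $C_2$ earns more. On $[L,L+2]\times C_2$ we have $F_1W_1\geq c(x'-z)^2$ for some $c>0$, where $x'$ is the strategy of player $1$. The function $\int GF_2\,d\sigma$ vanishes at $z$ together with its derivative, and its second derivative is bounded independently of $\sigma$. For small $\theta$, no point of $[L,L+2]$ earns more than zero either. This proves the claim.

It follows that $R_1\cap C_2$ is a fixed point of $\Phi$, and by induction that the core survives every round. So $R_1\cap C_2$ is the core. A nonempty core has at least two points. If the core is empty, then $R_2=\{0\}$ and $R_1=\{z\}$. The choice $W_1=W_2=1$ gives $\rho_1=2$.

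For the zero-sum version put
\[
\alpha(x)=(x-z)^2\big(P(x,0)P(x,x)\big)^4,\qquad\beta(y)=y^2\big((y-z)P(y,y)\big)^4 .
\]
If polynomials satisfy $a\equiv b\pmod c$, then $a^4$ lies in the ideal $(b^2,c^2)$. We have $P(x,0)\equiv P$ modulo $y$, while $P(x,x)\equiv P$ and $(y-z)P(y,y)\equiv(x-z)P$ modulo $y-x$. Hence $\alpha,\beta\in(F_1,F_2)$, and we can write
\[
\alpha(x)+\beta(y)=V_1F_1+V_2F_2,\qquad V_1,V_2\in\Qm[x,y].
\]
The only common zero of $F_1$ and $F_2$ in $C$ is $(z,0)$, and $\alpha+\beta>0$ on the rest of $C$. Restricting the identity to the lines $y=0$ and $x=z$ shows that $V_1$ and $V_2$ are positive at $(z,0)$. So at every point of $C$, the numbers $\tau$ with $V_1+\tau F_2>0$ and $V_2-\tau F_1>0$ form a nonempty open interval. A partition of unity gives a continuous choice of $\tau$, and uniform approximation gives a choice $\tau\in\Qm[x,y]$, which can be found by search. Take
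\[
W_1=V_1+\tau F_2,\qquad W_2=V_2-\tau F_1+\theta G ,
\]
with $\theta$ rational and small enough that also $W_2>0$ on $C$. The payoffs \eqref{eq:scheme} now sum to $-\alpha(x)-\beta(y)$. Adding $\beta(y)$ to $u_1$ and $\alpha(x)$ to $u_2$ makes the game zero-sum and changes no best responses.
\end{proof}

\subsection{Systems of inclusions}

\begin{definition}
A \textbf{link} is a compact set $\Gamma=\{(v,w)\in[0,\infty)^2:Q(v,w)=0\}$ with $Q\in\Qm[v,w]$. It acts on sets by $\Gamma A=\{v:(v,w)\in\Gamma\text{ for some }w\in A\}$. A \textbf{system} is a finite list of inclusions $A_j\subseteq\tau_j(A_1,\ldots,A_m)$ for unknown subsets of $[0,1]$, where the terms $\tau_j$ are built from the unknowns by unions, intersections, and links.
\end{definition}

By monotonicity every system has a greatest solution $(A_j^*)$. We write $\Gamma_c$ for the link $v+w=c$, and note that $\Gamma_c\Gamma_cA=A\cap[0,c]$.

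\begin{lemma}
\label{lem:system}
Given a system, one can compute a scheme and an integer $N$ such that the core meets $[N,N+1]$ in $\{N+\sqrt v:v\in A_1^*\}$. The core is empty if and only if all the $A_j^*$ are empty.
\end{lemma}

\begin{proof}
Replace each $\tau_j$ by $\Gamma_1\Gamma_1\tau_j$, so that the restriction to $[0,1]$ is automatic. Choose an integer $c$ such that all links lie in $[0,c]^2$, and insert $\Gamma_c\Gamma_c$ before every operand of a union or an intersection. By naming subterms with new unknowns in $[0,c]$, we bring every inclusion to one of the forms
\[
A_j\subseteq\Gamma A_k\cup\Gamma'A_l,\qquad A_j\subseteq\Gamma A_k\cap\Gamma'A_l\qquad(k,l\neq j).
\]
The original unknowns keep their greatest values, and if these are all empty then so are the new ones.

Let $N=2c+1$, and let $Q,Q'$ define $\Gamma,\Gamma'$. Let $P$ be the product, over all inclusions and both signs $s$, of the polynomials
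\[
Q\big((x-sjN)^2,(y-s'kN)^2\big)\qquad\text{and}\qquad Q'\big((x-sjN)^2,(y-s''lN)^2\big).
\]
For a union we include both values of the signs $s'$ and $s''$. For an intersection we include only $s'=1$ and $s''=-1$. The zeros of each factor lie in the product of two different blocks $\pm jN+[-c,c]$. These blocks are disjoint and miss $0$, so $P$ is a scheme.

The set $\bigcup_j\{\pm jN+a:a^2\in A_j^*\}$ is contained in its image under $\Phi$. Conversely, the sets $\{a^2:|a|\le c,\text{ and } jN+a\text{ or }-jN+a\text{ is in the core}\}$ solve the system. So the first set is the core.
\end{proof}

We next program these systems in the coordinate $t=1/v$. Call $X\subseteq[1,\infty)$ \textbf{definable} if $X=\{1/v:v\in A_j^*,\ v\neq0\}$ for some system and some $j$.

\begin{lemma}
\label{lem:program}
Given an effectively closed set $K'\subseteq[1,4]$, one can compute a system defining a set $S$ with $S\cap[1,4]=K'$.
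\end{lemma}

\begin{proof}
\emph{Real operations.} For rational $\lambda>0$ and $0\leq c<1$, the equation $(1-w)(\lambda+cv)=v$ defines a link. Composing it or its transpose with $\Gamma_1$ gives preimages and images under $t\mapsto\lambda t+c$. We can therefore express all positive rational scalings and all rational translations, truncated to $[1,\infty)$. These operations relate $v=0$ only to itself, so that point does not affect the others. The set $[0,1]$ is the greatest solution of $A\subseteq A$, and $\Gamma_1\Gamma_c[0,1]=[1-c,1]$. Hence compact rational intervals in $[1,\infty)$ are definable, as is the empty set. Definable sets may be used as constants, by appending their systems.

\emph{Integer operations.} For $E\subseteq\Nm$ let $\hat E=E+[0,\frac12]$, and call $E$ good if $\hat E$ is definable. Singletons are good. So are arithmetic progressions, by the inclusion $X\subseteq[a,a+\frac12]\cup(X+p)$. Write $E/p=\{n:pn\in E\}$. The map $E\mapsto\hat E$ commutes with unions, intersections, and adding $1$, and
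\[
\widehat{pE}=p\hat E\cap\widehat{p\Nm},\qquad
\widehat{E/p}=\bigcup_{k=0}^{p-1}\Big(\tfrac1p\big(\hat E\cap\widehat{p\Nm}\big)+\tfrac k{2p}\Big).
\]
Consider inclusions $E_j\subseteq\tau_j(E)$ between subsets of $\Nm$, built from these operations and good constants. Translate them by the formulas above and intersect each right side with $\hat\Nm$. An integer solution $(E_j)$ gives the real solution $(\hat E_j)$. Given a real solution $(X_j)$, let $E_j$ be the set of $n$ for which $X_j$ meets $[n,n+\frac12]$. Then $X_j\subseteq\hat E_j$ for all $j$, so $X_j\subseteq\widehat{\tau_j(E)}$, and $(E_j)$ is an integer solution. Thus the greatest integer solution consists of good sets.

\emph{The program.} Let $H=\{c_1<c_2<\cdots\}$ be the set of integers $2^a3^b$. Since the multiples of $\log_23$ are dense modulo one, $c_{i+1}/c_i\to1$. Both $H$ and its complement $H'$ are good, being the greatest solutions of
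\[
H\subseteq\{1\}\cup2H\cup3H,\qquad H'\subseteq(6\Nm-1)\cup(6\Nm+1)\cup2H'\cup3H' .
\]
Let $G$ be the set of $c_i$ such that $[c_i,c_{i+1}]$ meets $\bigcup_{k\geq0}8^kK'$. By compactness, $H\setminus G$ is computably enumerable. So there is a counter machine which halts from the counter values $(a,b,0,\ldots,0)$ exactly when $2^a3^b\notin G$ \cite{minsky}. Store its counters as the exponents of $2,3,5,\ldots$, and take an unknown $E_q$ for each state $q$, subject to
\[
E_q\subseteq E_{q'}/p,\qquad E_q\subseteq pE_{q'}\cup\big(E_{q''}\cap(\Nm\setminus p\Nm)\big),\qquad\text{or}\qquad E_q\subseteq\emptyset .
\]
The first form is used if $q$ increments counter $p$ and passes to $q'$. The second is used if $q$ decrements it and passes to $q'$, or passes to $q''$ when it is zero. The third is used if $q$ halts. The greatest solution consists of the configurations which never halt. Intersecting $H$ with the set for the initial state shows that $G$ is good.

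The greatest solution of $E\subseteq G\cup(H'\cap(E+1))$ is then good, and so
\[
W=\hat E\cup(\hat E+\tfrac12)=\bigcup_{c_i\in G}[c_i,c_{i+1}]
\]
is definable. Let $S$ be the greatest solution of $S\subseteq W\cap\frac18S$, which is the set of $t$ with $8^kt\in W$ for all $k\geq0$. It contains $K'$. A point $t\in[1,4]\setminus K'$ has positive distance from $\bigcup_{k\in\mathbb Z}8^kK'$. Since $c_{i+1}/c_i\to1$, we get $8^kt\notin W$ for large $k$, so $t\notin S$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:char}]
(3 or 4 $\Rightarrow$ 2) This is immediate.

(2 $\Rightarrow$ 1) By Proposition \ref{prop:basic}(c) and the Tarski--Seidenberg theorem, each $A_1^k$ is a compact semialgebraic set which can be computed from $k$. We can therefore enumerate the rational open intervals which miss some $A_1^k\cap[0,1]$. Their union is the complement of $K$.

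(1 $\Rightarrow$ 3 and 4) The set $K'=\{4/(1+x)^2:x\in K\}\subseteq[1,4]$ is effectively closed. Apply Lemma \ref{lem:program}, numbering the unknowns so that $A_1$ defines $S$. Then apply Lemma \ref{lem:system}, and Lemma \ref{lem:scheme} with $L\geq N+1$. In the resulting game
\[
R_1\cap[N+\tfrac12,N+1]=\{N+\tfrac12(1+x):x\in K\}.
\]
An affine change of player $1$'s variable finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:solv}]
Given a machine, let $K'$ be empty if it halts and $[1,4]$ otherwise. The complement of $K'$ can be enumerated from a description of the machine. Take the system of Lemma \ref{lem:program}, with $A_1$ defining $S$. Add unknowns $D$ and $D'$ with
\[
D\subseteq A_1\cap[\tfrac14,1],\qquad D'\subseteq D\cup\Gamma_1D .
\]
The greatest value of $D'$ is empty if the machine halts and is $[0,1]$ otherwise. Now intersect every right side in the system with $D'$. If the machine does not halt, the greatest solution is unchanged. If it halts, every solution has $D'=\emptyset$, so all the unknowns are empty. By Lemmas \ref{lem:system} and \ref{lem:scheme}, we can compute a game of either kind which is dominance solvable exactly when the machine halts.
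\end{proof}

\section{Conclusions}
\label{sec:concl}

Any finite rank bounds the support needed for a Nash equilibrium. Iterated dominance behaves differently. In two-player polynomial games a rank bound makes survival decidable only if it confines some player's moments to a line. Once one player has rank two and the other is unrestricted, effective closedness is the only constraint on what can survive within a subinterval.

Our results leave several cases open. The degree in Theorem \ref{thm:two} depends on the machine, and we have not produced a single game of rank $(2,2)$ with an undecidable surviving set. Nor have we shown that dominance solvability is undecidable at that rank. Our zero-sum games have large rank, and the threshold for zero-sum games may be higher than two.

All of our constructions also contain weakly dominated strategies and rely on exact payoff ties. They say nothing about generic coefficients. It would be interesting to know whether, for each fixed degree, almost every polynomial game has semialgebraic surviving sets.

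\end{document}
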